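\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Optimal predetermined stepsizes for the Frank--Wolfe algorithm on piecewise star-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Frank--Wolfe algorithm with stepsizes fixed in advance, applied to a difference-of-convex function that is piecewise star-convex on $m$ cells. For one cell, the rule $2/(k+2)$ reaches a Frank--Wolfe gap $\varepsilon$ in $\mathcal O(1/\varepsilon)$ iterations. For every fixed $m\ge2$, we prove that the optimal complexity over all predetermined schedules is
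\[
\Theta\bigl(\varepsilon^{-1}(\log^*\varepsilon^{-1})^{\lfloor\log_2m\rfloor}\bigr),
\]
where $\log^*$ is the iterated logarithm. One explicit nonmonotone sequence, which uses no problem parameter, attains this order for all $m$. The lower bound also holds for random schedules, and already for a smooth convex function minus a maximum of $m$ affine functions. We further show that the best nonincreasing schedule needs $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations and that the rule $2/(k+2)$ needs $\Theta(\varepsilon^{-(m+1)/2})$. In particular, with two or more cells the convex rate requires adaptive stepsizes.
\end{abstract}

\section{Introduction}
Many nonconvex models require the minimization, over a compact convex set $\C\subset\R^n$, of a difference-of-convex (DC) function $f=g-h$ in which $g$ is smooth and $h$ need not be. When $h$ is polyhedral, $f$ is convex on each of finitely many cells. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} abstracted this situation into the notion of \emph{piecewise star-convexity}, which extends the star-convexity of \cite{NP}. For a Frank--Wolfe algorithm with backtracking, they derived $\mathcal O(1/k)$ estimates that apply after a finite transient. Without such structure, the standard guarantee for the Frank--Wolfe gap is $\mathcal O(1/\sqrt k)$, see \cite{KW,LJ}.

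The Frank--Wolfe algorithm \cite{FW} is often run with no line search. Predetermined, or open-loop, stepsizes go back to \cite{DH}, and the rule $2/(k+2)$ gives the optimal rate $\mathcal O(1/k)$ for convex functions \cite{Jaggi,Lan}; general sequences are analyzed in \cite{FG}. Predetermined stepsizes keep this rate for star-convex functions \cite{DFU2}, see also \cite{MR} for the quasar-convex case. On some convex problems they are even faster than exact line search \cite{WKP,WPP}; an up-to-date account is given in \cite{Pok}. In all these settings, fixing the stepsizes in advance loses nothing against the benchmark $\mathcal O(1/k)$.

Here we ask whether this remains true for piecewise star-convex functions. The analysis in \cite{DFU} compares each accepted stepsize with $2/(k+2)$, which suggests that backtracking might be dispensable. However, it also uses monotonicity of the function values to prevent returns to cells with a larger minimum value, and predetermined stepsizes do not provide this. We show that the answer is negative and determine the exact order of the loss. Let $L$ be a Lipschitz constant of $\nabla g$, let $D$ be the diameter of $\C$, and put $\kappa=LD^2/\varepsilon$. For a fixed number $m\ge2$ of cells, the worst-case number of iterations needed to reach a gap $\varepsilon$ is as follows.
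\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Stepsizes & Iterations & \\
\hline
$2/(k+2)$ & $\Theta(\kappa^{(m+1)/2})$ & Theorem~\ref{th:mono}\\
best nonincreasing schedule & $\Theta(\kappa\log\kappa)$ & Theorem~\ref{th:mono}\\
best schedule, deterministic or random & $\Theta\bigl(\kappa(\log^*\kappa)^{\lfloor\log_2m\rfloor}\bigr)$ & Theorems~\ref{th:upper} and~\ref{th:lower}\\
backtracking, for comparison & $\mathcal O(\kappa)$ & Remark~\ref{rk:adaptive}\\
\hline
\end{tabular}
\end{center}

The third line is our main result, and its form has a simple explanation. Take $LD^2=1$ and suppose that two consecutive cell minima differ by $\Delta$. To descend from one to the other, the stepsizes must add up to about $\log(\Delta/\varepsilon)$. Within $\mathcal O(1/\varepsilon)$ iterations, this requires stepsizes of order at least $\varepsilon\log(\Delta/\varepsilon)$. On the other hand, stepsizes much larger than $\Delta$ can send the iterates back to the higher cell. Thus one stepsize serves only the values of $\Delta/\varepsilon$ between some $t$ and about $2^t$, and there are about $\log^*\kappa$ such ranges. With more cells, the schedule must also try the ranges in a suitable order.

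This ordering problem is a form of the universal tree problem from the theory of parity games. The recursion in our schedule is the one that underlies \cite{JL,LPSW}. Our counting lemma is a word version of the lower bound in \cite{CDF}, proved by the induction used for order shattering in \cite{ARS}. We also use the fact that Frank--Wolfe iterates on a large simplex are sparse, as in \cite{Jaggi,Lan}. What is new is the reduction, in both directions, between stepsize schedules and this combinatorial problem. Recursive nonmonotone schedules have appeared for other purposes in restart strategies \cite{LSZ} and in gradient descent \cite{AP}.

Section~\ref{sec:prelim} fixes notation and proves the counting lemma. Section~\ref{sec:problem} states the problem and our assumptions. Section~\ref{sec:pwsc} recalls piecewise star-convexity and presents the family of examples behind all our lower bounds. Section~\ref{sec:fw} contains the algorithm and its complexity analysis, and Section~\ref{sec:concl} concludes.

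\section{Preliminaries}\label{sec:prelim}
The norm is Euclidean. For $t>0$, $\log^*t$ is the number of times $\log_2$ must be applied to $t$ to obtain a value at most $1$. Hence $\log^*$ is nondecreasing and $\log^*2^t=1+\log^*t$. We write $\ln^+t:=\ln\max\{1,t\}$. Intervals of indices consist of integers. Constants in asymptotic notation may depend on the number of cells, but not on the dimension.

We use two standard facts about a finite convex function on an affine space. Its subdifferential is locally bounded and has a closed graph, and its points of differentiability are dense \cite[Theorems 24.4, 24.7 and 25.5]{Rock}.

A \emph{word} is a finite sequence of positive integers, called letters. Its length is $|W|$, and a \emph{factor} of $W$ is a string of consecutive letters of $W$.

\begin{definition}\label{def:carry}
Every word \emph{carries} the empty set. A word $W$ \emph{carries} a finite nonempty set $A$ with largest element $a$ if $W$ has a factor $W_1\,a\,W_2$, with no letter larger than $a$, such that $W_1$ and $W_2$ both carry $A\setminus\{a\}$. We call this factor a \emph{witness} for $A$.
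\end{definition}

A set carried by a factor of $W$ is also carried by $W$.

\begin{lemma}\label{le:count}
A word $W$ carries at most $|W|+1$ sets.
\end{lemma}
\begin{proof}
We use induction on $|W|$. The empty word carries only $\emptyset$. Otherwise write $W=W'\,b\,W''$, where $b$ is a largest letter, and let $\mathcal S'$ and $\mathcal S''$ be the families carried by $W'$ and $W''$. Suppose that $W$ carries a set $A\notin\mathcal S'\cup\mathcal S''$. A witness $W_1\,a\,W_2$ for $A$ must contain the displayed letter $b$, so $a=b$.

We claim that $A':=A\setminus\{b\}$ belongs to $\mathcal S'\cap\mathcal S''$. This is clear if $A'=\emptyset$. Otherwise, take witnesses $F_1$ in $W_1$ and $F_2$ in $W_2$ for $A'$. They do not contain the letter $b$, so each lies in $W'$ or in $W''$. If both lay in the same one, the factor running from the start of $F_1$ to the end of $F_2$ would be a witness for $A$ inside it. This proves the claim.

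Since $A\mapsto A'$ is injective, $W$ carries at most $|\mathcal S'\cup\mathcal S''|+|\mathcal S'\cap\mathcal S''|=|\mathcal S'|+|\mathcal S''|\le|W|+1$ sets.
\end{proof}

\section{The DC optimization problem}\label{sec:problem}
Let $\C\subset\R^n$ be compact and convex, with diameter $D>0$. We consider
\begin{equation}\label{eq:problem}
\min_{x\in\C}f(x):=g(x)-h(x),
\end{equation}
where $g,h:\R^n\to\R$ are convex and $g$ is continuously differentiable. The problem comes with a constant $L>0$ such that
\begin{itemize}
\item[\bf(A)] $\nabla g$ is $L$-Lipschitz continuous on $\C$;
\item[\bf(B)] $\max_\C f-\min_\C f\le LD^2$.
\end{itemize}
Condition (B) is a normalization that can be met by increasing $L$. Our main upper bound, Theorem~\ref{th:upper}, does not use it.

For $x\in\C$ and $u\in\partial h(x)$, the \emph{Frank--Wolfe gap} is
\[
G(x,u):=\max_{p\in\C}\,(\nabla g(x)-u)^\top(x-p)\ge0 .
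\]
This is the quantity $|\omega(x,u)|$ of \cite{DFU}. It is continuous in $(x,u)$, and $x$ is Clarke stationary whenever it vanishes. At points where $h$ is nonsmooth, we restrict the choice of subgradient.

\begin{definition}
A subgradient $u\in\partial h(x)$ is \emph{admissible} if $(x,u)$ is a limit of pairs $(x^j,u^j)$ such that $x^j\in\C$, $u^j\in\partial h(x^j)$, and the restriction of $h$ to the affine hull of $\C$ is differentiable at $x^j$.
\end{definition}

By the facts recalled in Section~\ref{sec:prelim}, every $x\in\C$ has an admissible subgradient. If $h$ is differentiable at $x$, it is $\nabla h(x)$.

\section{Piecewise star-convexity and a family of examples}\label{sec:pwsc}
The following is \cite[Definition 4.3]{DFU} for finitely many cells. As in the examples given there, cells may share points.

\begin{definition}
Let $\C$ be the union of nonempty convex sets $\C_1,\dots,\C_m$, called cells. The function $f$ is \emph{piecewise star-convex} on these cells if, for every $i$ and every $x\in\C_i$, there is a minimizer $x^*$ of $f$ on $\C_i$ such that
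\begin{equation}\label{eq:star}
f(tx^*+(1-t)x)\le tf(x^*)+(1-t)f(x),\qquad\forall\,t\in[0,1].
\end{equation}
We denote by $\F_m$ the class of problems \eqref{eq:problem}, in any dimension, that satisfy (A) and (B) and are piecewise star-convex on at most $m$ cells.
\end{definition}

For a problem in $\F_m$, let $v_1>\dots>v_M$ be the distinct minimum values of $f$ on the cells. Then $M\le m$ and $v_M=\min_\C f$. Put $v_0:=+\infty$. Our upper bounds use piecewise star-convexity only through the next inequality.

\begin{proposition}\label{pr:level}
Let $x\in\C$, let $u\in\partial h(x)$ be admissible, and let $0\le i<M$. If $f(x)<v_i$, then $G(x,u)\ge f(x)-v_{i+1}$.
\end{proposition}
\begin{proof}
By continuity of $f$ and $G$, we may assume that the restriction of $h$ to the affine hull of $\C$ is differentiable at $x$. Take a cell containing $x$ and a point $x^*$ as in \eqref{eq:star}. Since $f(x^*)\le f(x)<v_i$, we have $f(x^*)\le v_{i+1}$. Differentiating \eqref{eq:star} at $t=0$ gives $(\nabla g(x)-u)^\top(x^*-x)\le f(x^*)-f(x)\le v_{i+1}-f(x)$.
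\end{proof}

\begin{remark}
The argument is that of \cite[Proposition 4.9]{DFU}, which is stated for all Clarke subgradients. Some restriction is needed, however. For $f(x)=x^2/2-|x|$ with cells $[-1,0]$ and $[0,1]$, we have $G(0,0)=0$ and $f(0)-v_1=1/2$. Our lower bounds hold for every choice of subgradients.
\end{remark}

We now present the problems used in the lower bounds.

\begin{example}\label{ex:hard}
Fix integers $m\ge2$ and $K\ge0$, a number $\eta\in(0,1/32]$, and $R_1,\dots,R_{m-1}\in[32,1/\eta]$. Put $R_0:=0$. Let $\Sigma$ be the unit simplex of $\R^{K+2}$ and let $\C:=[0,1]^m\times\Sigma$, with points $x=(y,z)$ and $y=(y_0,\dots,y_{m-1})$. Let $\phi(w):=\|w\|$ if $\|w\|\ge1$, and $\phi(w):=(1+\|w\|^2)/2$ otherwise. This function is convex and has a $1$-Lipschitz gradient. Define
\[
g(y,z):=\sum_{l=0}^{m-1}\bigl[\phi(1+y_l,z)-(1+y_l)\bigr],\qquad h(y,z):=-\eta\min_{0\le i\le m-1}\psi_i(y),
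\]
where
\[
\psi_i(y):=y_0+\sum_{l=1}^i\delta_l(y),\qquad\delta_l(y):=y_0+R_{l-1}y_{l-1}-R_l(1-y_l)-\tfrac12 .
\]
We call $i$ \emph{active} at $x$ if $\psi_i(y)$ attains the minimum. The function $h$ is a maximum of $m$ affine functions, and $f$ is convex on the polytope where a given index is active. The slopes of the pieces are
\begin{equation}\label{eq:slopes}
\frac{\partial\psi_i}{\partial y_0}=i+1\in[1,m],\qquad
\frac{\partial\psi_i}{\partial y_l}=\begin{cases}2R_l,&1\le l<i,\\ R_l,&1\le l=i,\\0,&l>i.\end{cases}
\end{equation}
On $\C$, write $\mu:=\|z\|^2\in(0,1]$, $s_l:=1+y_l\in[1,2]$ and $r_l:=(s_l^2+\mu)^{1/2}\in[1,\sqrt5]$. Then
\begin{equation}\label{eq:gradg}
\frac{\partial g}{\partial y_l}=-\frac{\mu}{r_l(r_l+s_l)}\in\Bigl[-\frac\mu2,-\frac\mu{10}\Bigr],\qquad
\nabla_zg=\beta z,\quad\beta:=\sum_{l=0}^{m-1}\frac1{r_l}\ge\frac12 .
\end{equation}
Condition (A) holds with $L=m$, and $D^2=m+2$. On $\C$ we have $0\le g\le m/2$, while $h$ varies by at most $3m$ by \eqref{eq:slopes}. Hence (B) holds, and the problem belongs to $\F_m$.
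\end{example}

In this example, large stepsizes make $\|z\|^2$ large. By \eqref{eq:gradg}, this pushes the variables $y_l$ towards $1$, against the slopes \eqref{eq:slopes}. The number $R_l$ determines how large the stepsizes must be to undo the progress made in $y_l$.

\section{Frank--Wolfe algorithm with predetermined stepsizes}\label{sec:fw}
A \emph{schedule} is a sequence $\Lambda=(\lambda_k)_{k\ge0}$ in $[0,1]$ that is chosen before the run. A finite schedule is continued arbitrarily.

\medskip\hrule
\begin{algorithm}\label{alg}{\bf Frank--Wolfe algorithm with schedule $\Lambda$}
\begin{description}
\item[Step 0.] Choose $x^0\in\C$ and put $k=0$.
\item[Step 1.] Choose an admissible $u^k\in\partial h(x^k)$.
\item[Step 2.] Obtain $p^k\in\arg\min_{p\in\C}(\nabla g(x^k)-u^k)^\top p$ from a linear optimization oracle, and record $G_k:=(\nabla g(x^k)-u^k)^\top(x^k-p^k)$.
\item[Step 3.] Put $x^{k+1}:=x^k+\lambda_k(p^k-x^k)$, increase $k$ by one, and return to Step 1.
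\end{description}
\end{algorithm}
\hrule\medskip

For $\kappa\ge2$, let $\K(\Lambda,m,\kappa)$ be the least $K$ such that every run of Algorithm~\ref{alg}, on every problem in $\F_m$, satisfies
\[
\min_{0\le k\le K}G_k\le\varepsilon:=LD^2/\kappa .
\]
When we optimize over $\Lambda$, the schedule may depend on $m$ and $\kappa$. Write $f_k:=f(x^k)$. The descent lemma for $g$ and the subgradient inequality for $h$ give
\begin{equation}\label{eq:basic}
f_{k+1}\le f_k-\lambda_kG_k+\tfrac12LD^2\lambda_k^2 .
\end{equation}

\begin{remark}\label{rk:adaptive}
For comparison, the backtracking rule with initial estimate $L_0$ satisfies $f_k-f_{k+1}\ge\frac12\min\{G_k,G_k^2/\alpha\}$, where $\alpha=2(L+L_0)D^2$, see \cite[Section 5.1]{DFU}. Suppose that the subgradients are admissible, $G_k>\varepsilon$ and $v_{i+1}\le f_k<v_i$. By Proposition~\ref{pr:level} and (B), the error $e_k=f_k-v_{i+1}$ then decreases by at least $\max\{e_k,\varepsilon\}^2/(2\alpha)$. It falls below $\varepsilon$ in $\mathcal O(\alpha/\varepsilon)$ iterations, and below zero in $\mathcal O(\alpha/\varepsilon)$ more. For $L_0\le L$, a gap $\varepsilon$ is therefore reached in $\mathcal O(m\kappa)$ iterations.
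\end{remark}

\subsection{Descent analysis}\label{sec:descent}
In all proofs of upper bounds we rescale $f$ so that $LD^2=1$ and $\varepsilon=1/\kappa$. Our first lemma bounds the total length of a string of small steps.

\begin{lemma}\label{le:small}
If $G_k>\varepsilon$ and $\lambda_k\le\varepsilon$ for all $k\in[k_0,K)$, then
\[
\sum_{k=k_0}^{K-1}\lambda_k\le4m+(m-1)\ln\kappa+\ln^+\bigl(\kappa(f_{k_0}-v_1)\bigr).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $f_k-f_{k+1}\ge\lambda_k(G_k-\varepsilon/2)\ge0$. Hence, for each $i\in[0,M)$, the indices $k\in[k_0,K)$ with $v_{i+1}\le f_k<v_i$ form an interval. Suppose that it is nonempty, say $[k',k'']$, and put
\[
e_k:=f_k-v_{i+1},\qquad\chi(s):=\max\{s-\varepsilon/2,\,\varepsilon/2\}.
\]
Proposition~\ref{pr:level} gives $e_k-e_{k+1}\ge\lambda_k\chi(e_k)$. As $\chi$ is nondecreasing, $\lambda_k\le\int_{e_{k+1}}^{e_k}ds/\chi(s)$ for $k\in[k',k'')$. Therefore
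\[
\sum_{k=k'}^{k''}\lambda_k\le1+\int_0^{e_{k'}}\frac{ds}{\chi(s)}\le4+\ln^+(\kappa e_{k'}).
\]
For $i=0$ we have $k'=k_0$, and for $i\ge1$ we have $e_{k'}\le1$ by (B). Summing over $i$ completes the proof.
\end{proof}

To avoid the term $\ln\kappa$, we use blocks of larger steps. Let $N$ be the power of two in $[2\kappa,4\kappa)$. Put $T_1:=1$ and $T_{a+1}:=2^{T_a}$, and let $J$ be the least index with $T_J\ge N/2$. Since $2\le N/2\le2^\kappa$,
\begin{equation}\label{eq:J}
2\le J=1+\log^*(N/2)\le2+\log^*\kappa .
\end{equation}
For $a\in[1,J]$, let $q_a:=\max\{2,N/T_a\}$. These are integers, with $q_1=N$ and $q_J=2$. The \emph{block} $B_a$ consists of the following three stages, which contain at most $3N$ stepsizes in total:
\[
\underbrace{\frac2{q_a},\dots,\frac2{q_a}}_{N\text{ times}},\qquad
\frac2{q_a+1},\frac2{q_a+2},\dots,\frac2N,\qquad
\underbrace{\frac2N,\dots,\frac2N}_{N\text{ times}} .
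\]
The second stage is empty when $a=1$. For $i\in[0,M)$, put $\Delta_i:=v_i-v_{i+1}$, and let $c_i$ be the largest $a\in[1,J]$ such that $a=1$ or $\Delta_i\ge2/q_a$. Thus $c_0=J$. We also put $c_M:=J$. The numbers $c_i$ are not known to the schedule.

\begin{lemma}\label{le:block}
Let $0\le i<M$ and $a\le c_i$. Suppose that the block $B_a$ starts at a point where $f<v_i$, and that $G_k>\varepsilon$ at each of its iterations. Then:
\begin{itemize}
\item[(i)] $f<v_i$ throughout the block and at its end;
\item[(ii)] if $a=c_i$, or if $f<v_{i+1}$ at the start, then $f<v_{i+1}$ at the end.
\end{itemize}
\end{lemma}
\begin{proof}
Put $e_k:=f_k-v_{i+1}$. As long as $f_k<v_i$, Proposition~\ref{pr:level} and \eqref{eq:basic} give
\begin{equation}\label{eq:rec}
e_{k+1}\le(1-\lambda_k)e_k+\lambda_k^2/2 .
\end{equation}
Moreover, since $G_k>\varepsilon\ge2/N$, a step of size $2/N$ decreases $f$ by more than $2/N^2$. This proves (i) for $a=1$. For $a>1$ we have $\lambda_k\le2/q_a\le\Delta_i$. The right-hand side of \eqref{eq:rec} is then a convex combination of $e_k<\Delta_i$ and $\lambda_k/2<\Delta_i$, which proves (i).

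For (ii), let $e$ be the value of $e_k$ at the start. We claim that $(1-2/q_a)^Ne\le1/N$. This is clear if $e<0$ or $a=J$. In the remaining case $a=c_i<J$, so $e<\Delta_i<2/q_{a+1}\le2\cdot2^{T_a}/N$. Since $(1-2/q_a)^N\le\exp(-2T_a)$, the claim follows.

By \eqref{eq:rec}, the first stage therefore ends with $e_k\le1/N+1/q_a\le2/q_a$. If $e_k\le2/j$ and $\lambda_k=2/(j+1)$, then
\[
e_{k+1}\le\frac{2(j-1)}{j(j+1)}+\frac2{(j+1)^2}\le\frac2{j+1}.
\]
So the second stage ends with $e_k\le2/N$. The third stage decreases $f$ by more than $2/N$, and hence ends with $e_k<0$.
\end{proof}

\subsection{Iteration-complexity analysis}
A word with letters in $[1,J]$ defines a schedule, obtained by replacing each letter $a$ with the block $B_a$. Let $U(d,a)$ be the empty word if $d=0$ or $a=0$, and otherwise let
\begin{equation}\label{eq:U}
U(d,a):=U(d-1,a)\;\;a\;\;U(d,a-1)\;\;a\;\;U(d-1,a).
\end{equation}
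For instance, $U(1,3)=3\,2\,1\,1\,2\,3$. All letters of $U(d,a)$ are at most $a$. Let $S(d,\kappa)$ be the schedule defined by the letter $J$ followed by $U(d,J)$.

\begin{theorem}\label{th:upper}
Let $m\ge1$, $d:=\lfloor\log_2m\rfloor$ and $\kappa\ge2$. The schedule $S(d,\kappa)$ has at most
\[
b(d,\kappa):=12\cdot2^d\,\kappa\binom{\log^*\kappa+d+2}{d}
\]
terms. On every problem in $\F_m$, and from every starting point, one of its iterations satisfies $G_k\le LD^2/\kappa$.
\end{theorem}
\begin{proof}
The numbers $\nu(d,a):=|U(d,a)|+1$ satisfy $\nu(d,a)=2\nu(d-1,a)+\nu(d,a-1)$, with $\nu(0,a)=\nu(d,0)=1$. By Pascal's rule, $\nu(d,a)\le2^d\binom{a+d}d$. The schedule has $\nu(d,J)$ blocks, each of length at most $3N<12\kappa$. Together with \eqref{eq:J}, this gives the bound on its length.

Suppose, for a contradiction, that $G_k>\varepsilon$ at all its iterations. We prove the following claim for all $d,a\ge0$ with $a\le J$, by induction on $d+a$.

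\smallskip\noindent\emph{Claim.} Let $1\le i\le j\le M$ satisfy $j-i+1<2^{d+1}$. Assume that $c_{i-1}\ge a$, $c_j\ge a$, and $c_l\le a$ for $l\in[i,j)$. If $f<v_i$ at the start of an occurrence of $U(d,a)$, then $f<v_j$ at its end.
\smallskip

If $d=0$ or $a=0$, then $i=j$ and there is nothing to prove. Otherwise, let $[i',j']$ be the largest subinterval of $[i,j]$ that contains $\lfloor(i+j)/2\rfloor$ and satisfies $c_l<a$ for $l\in[i',j')$. Each of $[i,i'-1]$ and $[j'+1,j]$ has fewer than $2^d$ elements. We follow the five parts of \eqref{eq:U}.

After the first two parts, $f<v_{i'}$. Indeed, if $i'>i$, then $c_{i'-1}=a$. The induction hypothesis for $[i,i'-1]$ gives $f<v_{i'-1}$ after $U(d-1,a)$, and Lemma~\ref{le:block}(ii) gives $f<v_{i'}$ after the letter $a$. If $i'=i$, then Lemma~\ref{le:block}(ii), with index $i-1$, shows that each block in these two parts ends with $f<v_i$.

Since $c_{i'-1}\ge a$ and $c_{j'}\ge a$, the induction hypothesis for $[i',j']$ gives $f<v_{j'}$ after $U(d,a-1)$.

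If $j'<j$, then $c_{j'}=a$. The next letter gives $f<v_{j'+1}$, and the induction hypothesis for $[j'+1,j]$ gives $f<v_j$ at the end. If $j'=j$, then $f<v_j$ already holds, which forces $j<M$, and Lemma~\ref{le:block}(i) preserves this inequality. The claim is proved.

Since $c_0=J$, the initial block $B_J$ ends with $f<v_1$. As $M\le m<2^{d+1}$, the claim applies with $i=1$, $j=M$ and $a=J$. It yields $f<v_M=\min_\C f$, which is impossible.
\end{proof}

Knowledge of $m$ and $\kappa$ is not needed to attain this order.

\begin{corollary}\label{cor:anytime}
There is one schedule $\Lambda^*$ such that, for every $m\ge1$,
\[
\K(\Lambda^*,m,\kappa)=\mathcal O\bigl(\kappa(\log^*\kappa)^{\lfloor\log_2m\rfloor}\bigr).
\]
\end{corollary}
\begin{proof}
We build $\Lambda^*$ in rounds $s=1,2,\dots$. In round $s$, for each $d\in[0,s]$, append $S(d,2^j)$ for the largest $j\ge1$ with $b(d,2^j)\le2^{s-d}$, if there is one. The first $s$ rounds contain at most $2^{s+2}$ terms.

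Given $m$ and $\kappa$, take $d=\lfloor\log_2m\rfloor$, $j=\lceil\log_2\kappa\rceil$ and $s=d+\lceil\log_2b(d,2^j)\rceil$. Round $s$ contains $S(d,2^{j'})$ for some $j'\ge j$. Since Theorem~\ref{th:upper} holds from every starting point, $\K(\Lambda^*,m,\kappa)\le2^{s+2}\le2^{d+3}b(d,2^j)$.
\end{proof}

\subsection{Lower complexity bound}\label{sec:lower}
We run Algorithm~\ref{alg} on Example~\ref{ex:hard} with an arbitrary schedule. We start from $y^0=(1,\dots,1)$ and a vertex $z^0$ of $\Sigma$, and use any oracle that returns vertices of $\C$. We take
\begin{equation}\label{eq:eta}
\eta:=4m(m+2)/\kappa,\qquad\theta:=10m\eta,
\end{equation}
with $\kappa$ so large that $\theta<1/4$. The target accuracy is then $LD^2/\kappa=\eta/4$. All iteration indices below are at most $K$.

Put $\mu_k:=\|z^k\|^2$. The vector $z^k$ has at most $k+1$ nonzero entries, so one of its entries is zero. By \eqref{eq:gradg}, the oracle therefore selects a vertex of $\Sigma$ orthogonal to $z^k$. Thus
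\begin{equation}\label{eq:mu}
\mu_0=1,\qquad\mu_{k+1}=(1-\lambda_k)^2\mu_k+\lambda_k^2,\qquad\frac1{\mu_{k+1}}\le\frac1{\mu_k}+1,
\end{equation}
where the inequality follows by minimizing over $\lambda_k$. In particular, \emph{the sequence $(\mu_k)$ depends only on the schedule}.

We use the following terms. An index $k$ is \emph{cool} if $\mu_k\le\theta$. For $l\in[1,m-1]$, the variable $y_l$ is called \emph{clock $l$}. It is \emph{idle} if $R_l(1-y_l)\le1/8$, and \emph{expired} if $R_ly_l\le8$. Since $R_l\ge32$, no clock is both.

Let $p^k_l$ denote the $y_l$-component of $p^k$. By \eqref{eq:slopes} and \eqref{eq:gradg},
\begin{equation}\label{eq:push}
\mu_k>\theta\ \Longrightarrow\ p_0^k=1,\qquad\qquad
\mu_k>20R_l\eta\ \Longrightarrow\ p_l^k=1\quad(l\ge1).
\end{equation}
Write $\pi(k,k'):=\prod_{k\le s<k'}(1-\lambda_s)$. If $p_l^s=1$ for all $s\in[k,k')$, then $1-y_l^{k'}=\pi(k,k')(1-y_l^k)$. In all cases $y_l^{k'}\ge\pi(k,k')y_l^k$. Hence
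\begin{equation}\label{eq:duration}
\text{clock $l$ idle at $k$ and expired at $k'>k$}\quad\Longrightarrow\quad\pi(k,k')\le16/R_l .
\end{equation}

The next lemma shows that the clocks run one after another, that a large value of $\mu_k$ resets them, and that a small gap requires the last clock to expire.

\begin{lemma}\label{le:dyn}
The following statements hold for every choice of $u^k\in\partial h(x^k)$.
\begin{itemize}
\item[(i)] Let $0\le j\le m-2$. If all clocks $l>j$ are idle at $k$ and $y_0^k+R_jy_j^k\ge3/4$, then they are idle at $k+1$.
\item[(ii)] Let $1\le i\le j\le m-1$ and $R\ge\max\{m,R_i,\dots,R_j\}$. Suppose that $\mu_k\ge1280R^3\eta$, that $k'$ is the first cool index after $k$, and that all clocks $l>j$ are idle throughout $[k,k']$. Then all clocks $l\ge i$ are idle at $k'$.
\item[(iii)] Let $1\le j\le m-2$, let $k_0$ be cool, and let $\lambda_s\le1/2$ for $s\in[k_0,k_1)$. Suppose that all clocks $l\ge j$ are idle at $k_0$ and that some clock $l>j$ is not idle at $k_1>k_0$. Then there is a cool index in $(k_0,k_1)$ at which clock $j$ is expired and all clocks $l>j$ are idle.
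\item[(iv)] If $G_k\le\eta/4$, then $k$ is cool and clock $m-1$ is expired at $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) At $y^k$ we have $\delta_{j+1}\ge3/4-1/8-1/2>0$, and $\delta_l\ge R_{l-1}-3/4>0$ for $l>j+1$. So every active index is at most $j$. By \eqref{eq:slopes} and \eqref{eq:gradg}, $p_l^k=1$ for all $l>j$, and these clocks stay idle.

(ii) Let $\hat k$ be the first index after $k$ with $\mu_{\hat k}\le20R\eta$. Since $20R\eta\ge\theta$, we have $\hat k\le k'$. By \eqref{eq:mu},
\[
\pi(k,\hat k)^2\le\mu_{\hat k}/\mu_k\le1/(64R^2).
\]
By \eqref{eq:push}, $p_l^s=1$ for $s\in[k,\hat k)$ and $l\in\{0\}\cup[i,j]$. For these $l$ it follows that $1-y_l^{\hat k}\le1/(8R)$. Thus all clocks $l\ge i$ are idle at $\hat k$, and $y_0^{\hat k}\ge7/8$. No index in $[\hat k,k')$ is cool, so $y_0$ does not decrease on $[\hat k,k']$. Item (i), with $i-1$ in place of $j$, keeps the clocks $l\ge i$ idle up to $k'$.

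(iii) Let $\hat k<k_1$ be the largest index such that all clocks $l>j$ are idle throughout $[k_0,\hat k]$. By (i), $y_0^{\hat k}+R_jy_j^{\hat k}<3/4$. Let $k$ be the last cool index in $[k_0,\hat k]$. If $k<\hat k$, then \eqref{eq:push} gives
\[
\pi(k+1,\hat k)\ge1-y_0^{\hat k}>1/4,
\]
and so $\pi(k,\hat k)\ge1/8$. The last inequality is trivial if $k=\hat k$. Therefore $R_jy_j^k\le8R_jy_j^{\hat k}\le6$, and clock $j$ is expired at $k$. It is idle at $k_0$, so $k>k_0$.

(iv) Since $\C$ is a product, $G_k$ is a sum of nonnegative terms, one for each factor. The term of $\Sigma$ is $\beta\mu_k\ge\mu_k/2$. Hence $\mu_k\le\eta/2$, so $k$ is cool and $\partial g/\partial y_l\ge-\eta/4$ for all $l$.

Let $i$ be the smallest active index. By \eqref{eq:slopes}, the $y_0$-component of $\nabla g(x^k)-u^k$ is at least $3\eta/4$. If $i\ge1$, its $y_i$-component is at least $3\eta R_i/4$. Thus $G_k\ge\frac34\eta(y_0^k+R_iy_i^k)$, which gives $y_0^k+R_iy_i^k\le1/3$. If $i<m-1$, then $\delta_{i+1}(y^k)<0$, contradicting the fact that $i$ is active. So $i=m-1$, and clock $m-1$ is expired.
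\end{proof}

We can now show that Theorem~\ref{th:upper} has the optimal order.

\begin{theorem}\label{th:lower}
Fix $m\ge2$ and let $d:=\lfloor\log_2m\rfloor$. For all large $\kappa$ there are an integer
\[
K\ge(1-o(1))\,\frac{\kappa(\log^*\kappa)^d}{640\,m^3\,d!}
\]
and a finite family of problems in $\F_m$, taken from Example~\ref{ex:hard}, with the following property. For every schedule $\Lambda$, the runs described above satisfy $\min_{k\le K}G_k\le LD^2/\kappa$ on fewer than half of these problems.

Consequently, $\K(\Lambda,m,\kappa)>K$ for every $\Lambda$. Moreover, every random schedule fails with probability greater than $1/2$ on some problem of the family.
\end{theorem}
\begin{proof}
Since $\F_{2^d}\subset\F_m$, we may assume that $m=2^d$.

\smallskip\noindent\emph{The problems.} With $\eta$ as in \eqref{eq:eta}, define, for this proof,
\[
J:=\log^*\kappa-\bigl\lceil\sqrt{\log^*\kappa}\,\bigr\rceil,\qquad
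K:=\Bigl\lfloor\frac1{80m\eta}\binom Jd\Bigr\rfloor,
\]
\[
P_1:=20m\binom Jd,\qquad P_{a+1}:=2^{22P_a^2},\qquad\rho_a:=2^{7P_a^2}.
\]
Since $\eta\le8m^2/\kappa$, the number $K$ has the stated size. From $45P_{a+1}^2\le2^{45P_a^2}$ we get $\log^*P_{J+1}\le J+\log^*(45P_1^2)$. As $P_1$ is bounded by a polynomial in $\log^*\kappa$, this is at most $\log^*\kappa-2$ for large $\kappa$, and then $P_{J+1}<\log_2\kappa$. So, for large $\kappa$,
\begin{equation}\label{eq:scales}
K\eta\le P_1,\qquad1280\rho_a^3\le P_{a+1},\qquad P_{J+1}\eta\le1/4 .
\end{equation}

Let $Z(\emptyset)$ be the empty word. For a finite set $A$ with largest element $a$, let
\[
Z(A):=Z(A\setminus\{a\})\;a\;Z(A\setminus\{a\})
\]
be its Zimin word. If $A\subset[1,J]$ has $d$ elements, then $Z(A)=Z_1\cdots Z_{m-1}$ has length $m-1$. We associate with $A$ the problem of Example~\ref{ex:hard} with $R_l:=\rho_{Z_l}$, which lies in $[32,1/\eta]$ by \eqref{eq:scales}. This gives $\binom Jd$ problems.

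\smallskip\noindent\emph{The word of a schedule.} Fix $\Lambda$. For each pair $k<k'$ of consecutive cool indices, write down the largest $a\in[1,J+1]$ with $\max_{s\in[k,k']}\mu_s\ge P_a\eta$. If there is no such $a$, write nothing. The resulting word $W$ depends on $\Lambda$ but not on $A$. For cool indices $k<k'$, let $W[k,k']$ be the factor produced between them.

Each letter involves a decrease of $\mu_s$ from at least $P_1\eta\ge2\theta$ to at most $\theta$. By \eqref{eq:mu}, this takes at least $1/(2\theta)$ iterations. Hence
\begin{equation}\label{eq:length}
|W|\le2\theta K\le\frac14\binom Jd .
\end{equation}

\smallskip\noindent\emph{Success on the problem of $A$ forces $W$ to carry $A$.} Suppose that $G_{k^\dagger}\le\eta/4$ for some $k^\dagger\le K$. By Lemma~\ref{le:dyn}(iv), $k^\dagger$ is cool and clock $m-1$ is expired there. Let $\bar k<k^\dagger$ be the last index before $k^\dagger$ with $\mu_{\bar k}\ge1/4$, and let $k_*$ be the first cool index after $\bar k$. By \eqref{eq:scales} and Lemma~\ref{le:dyn}(ii) with $R=\rho_J$, all clocks are idle at $k_*$. In particular, $k_*<k^\dagger$. For $s\in[k_*,k^\dagger)$ we have $\lambda_s^2\le\mu_{s+1}<1/4$, so $\lambda_s\le1/2$.

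Let $A_e$ consist of the $e$ smallest elements of $A$. We prove the following claim by induction on $e\in[1,d]$.

\smallskip\noindent\emph{Claim.} Let $Z_i\cdots Z_j=Z(A_e)$, and let $k_0<k_1$ be cool indices in $[k_*,k^\dagger]$. If all clocks $l\ge i$ are idle at $k_0$ and clock $j$ is expired at $k_1$, then $W[k_0,k_1]$ carries $A_e$.
\smallskip

We may assume that $[k_0,k_1]$ is minimal under inclusion among the intervals satisfying these hypotheses. Then all clocks $l>j$ are idle throughout $[k_0,k_1]$, since otherwise Lemma~\ref{le:dyn}(iii) would allow us to decrease $k_1$.

Let $a:=\max A_e$. The word $W[k_0,k_1]$ has no letter larger than $a$. Indeed, such a letter gives an index $s\in(k_0,k_1)$ with $\mu_s\ge P_{a+1}\eta\ge1280\rho_a^3\eta$. By Lemma~\ref{le:dyn}(ii), all clocks $l\ge i$ are idle at the next cool index. That index is not $k_1$, because clock $j$ is expired at $k_1$. We could therefore increase $k_0$, contrary to minimality.

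Let $r:=(i+j)/2$, so that $R_r=\rho_a$. If $e=1$, put $k':=k_0$ and $k'':=k_1$. If $e>1$, apply Lemma~\ref{le:dyn}(iii) first to clock $r-1$ and then to clock $r$. We obtain cool indices $k_0<k'<k''<k_1$ such that
\begin{itemize}
\item at $k'$, clock $r-1$ is expired and all clocks $l\ge r$ are idle;
\item at $k''$, clock $r$ is expired and all clocks $l>r$ are idle.
\end{itemize}
By the induction hypothesis, $W[k_0,k']$ and $W[k'',k_1]$ then both carry $A_{e-1}$.

In either case, it remains to show that $W[k',k'']$ contains the letter $a$. Put $T:=\sum_{k'\le s<k''}\lambda_s$ and $\bar\mu:=\max_{s\in[k',k'']}\mu_s$. Clock $r$ is idle at $k'$ and expired at $k''$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, \eqref{eq:duration} gives
\[
T\ge\tfrac12\log_2(\rho_a/16)\ge3P_a^2 .
\]
By \eqref{eq:mu}, $\lambda_s^2\le\mu_{s+1}-\mu_s+2\lambda_s\mu_s$. Summing and using the Cauchy--Schwarz inequality, we obtain
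\[
\frac{T^2}K\le\sum_{k'\le s<k''}\lambda_s^2\le\bar\mu+2\bar\mu T\le3\bar\mu T .
\]
Thus $\bar\mu\ge P_a^2/K\ge P_a\eta$, by \eqref{eq:scales}. So $W[k',k'']$ has a letter at least $a$, and this letter must equal $a$. The claim follows from Definition~\ref{def:carry}.

Taking $e=d$, $k_0=k_*$ and $k_1=k^\dagger$, we conclude that $W$ carries $A$.

\smallskip\noindent\emph{Counting.} By Lemma~\ref{le:count} and \eqref{eq:length}, $W$ carries at most $\frac14\binom Jd+1$ sets. For large $\kappa$ this is less than $\frac12\binom Jd$, which proves the first assertion. The assertion on random schedules follows by averaging over the family.
\end{proof}

\subsection{Nonincreasing stepsizes}
The schedule of Theorem~\ref{th:upper} raises its stepsizes repeatedly. The next result shows that this is necessary, and gives the exact order for the usual rules. The choice $\ell=2$ is the rule $2/(k+2)$.

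\begin{theorem}\label{th:mono}
Fix $m\ge2$.
\begin{itemize}
\item[(i)] The minimum of $\K(\Lambda,m,\kappa)$ over nonincreasing schedules is $\Theta(\kappa\log\kappa)$.
\item[(ii)] For fixed $\ell\ge2$ and $\lambda_k=\ell/(k+\ell)$, we have $\K(\Lambda,m,\kappa)=\Theta\bigl(\kappa^{1+(m-1)/\ell}\bigr)$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with the upper bounds. Let $LD^2=1$ and suppose that $G_k>1/\kappa$ for all $k<K$. For the constant schedule $\lambda_k=1/\kappa$, Lemma~\ref{le:small} and (B) give $K\le m\kappa(4+\ln\kappa)$.

For $\lambda_k=\ell/(k+\ell)$, the numbers $e_k:=f_k-v_1$ satisfy \eqref{eq:rec} at every iteration, and $e_0\le1$. By induction, $e_k\le\ell^2/(k+\ell)$. Indeed, with $s=k+\ell$,
\[
e_{k+1}\le\frac{\ell^2(s-\ell+1/2)}{s^2}\le\frac{\ell^2}{s+1}.
\]
If $K>k_0:=\lceil\ell\kappa\rceil$, then Lemma~\ref{le:small} gives
\[
\ell\ln\frac{K+\ell}{k_0+\ell}\le\sum_{k=k_0}^{K-1}\lambda_k\le4m+(m-1)\ln\kappa+\ln\ell .
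\]
Hence $K=\mathcal O(\kappa^{1+(m-1)/\ell})$.

For the lower bounds, let $\Lambda$ be nonincreasing, with $K:=\K(\Lambda,m,\kappa)$ finite. Use the setting of Section~\ref{sec:lower} with $R_l=1/\eta$ for all $l\ge1$. Some $k^\dagger\le K$ satisfies $G_{k^\dagger}\le\eta/4$. By Lemma~\ref{le:dyn}(iv), it is cool and clock $m-1$ is expired there.

Let $k_*$ be the first cool index. By \eqref{eq:mu}, $k_*\ge1/\theta-1$. By \eqref{eq:push}, $y_0^k=1$ for $k\le k_*$, so all clocks are idle at $k_*$ by Lemma~\ref{le:dyn}(i). Since $\mu_{k_*}<\mu_{k_*-1}$, \eqref{eq:mu} also gives
\[
\lambda_{k_*-1}<\frac{2\mu_{k_*-1}}{1+\mu_{k_*-1}}\le2\mu_{k_*}\le2\theta .
\]
Thus all later stepsizes are at most $2\theta\le1/2$. Applying Lemma~\ref{le:dyn}(iii) for $j=1,\dots,m-2$, we find cool indices $k_*=k_0<k_1<\dots<k_{m-1}=k^\dagger$ such that clock $j$ is idle at $k_{j-1}$ and expired at $k_j$. By \eqref{eq:duration},
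\begin{equation}\label{eq:product}
\pi(k_*,k^\dagger)\le(16\eta)^{m-1}.
\end{equation}
The left-hand side is at least $4^{-2\theta K}$. Since $\eta$ and $\theta$ are of order $1/\kappa$, we get $K=\Omega(\kappa\log\kappa)$, which proves (i).

In case (ii), Bernoulli's inequality gives $1-\lambda_k\ge(k/(k+1))^\ell$, so $\pi(k_*,k^\dagger)\ge(k_*/K)^\ell$. Then \eqref{eq:product} yields $K\ge k_*(16\eta)^{-(m-1)/\ell}=\Omega(\kappa^{1+(m-1)/\ell})$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We determined the complexity of the Frank--Wolfe algorithm with predetermined stepsizes on piecewise star-convex DC problems. With $m\ge2$ cells, the rule $2/(k+2)$ has worst-case rate $k^{-2/(m+1)}$ for the best gap, and nonincreasing schedules lose a logarithm against backtracking. The optimal rate over all schedules is $(\log^*k)^{\lfloor\log_2m\rfloor}/k$, and one parameter-free sequence attains it for every $m$. Thus adaptivity is necessary for the convex rate, although a suitable nonmonotone schedule comes very close to it.

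Two questions remain. The leading constants in Theorems~\ref{th:upper} and~\ref{th:lower} differ by a factor of order $m^4$, and we have not determined the exact dependence on $m$. Also, as in the classical convex lower bounds, our hard problems depend on the accuracy and their dimension grows with the number of iterations. We do not know the optimal schedule in a fixed dimension.

\end{document}
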